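# How Long Does a Touchpoint Keep Its Credit? Path-Level Decay of the Total Removal Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao et al. (2023) score a marketing touchpoint by its total removal effect on a conversion in an observed path. We ask how fast this score fades as the conversion moves further away. We work with their linear model in the stationary regime, with Poisson firm-initiated events and kernels comparable to exponentials. On any Granger causality graph, the score of a touchpoint that can reach conversion has a deterministic exponential decay rate on almost every path. Inside each feedback class of the graph, the path-level rate $\chi$ is strictly larger than the decay rate $\gamma$ of the expected credit. When the spectral radius of a class is scaled to $1-\varepsilon$, $\gamma$ has order $\varepsilon$, but $\chi$ undergoes a phase transition. It is governed by an explicit number $\kappa$, proportional to the traffic entering the class: $\chi\sim\gamma\kappa/(\kappa-1)$ if $\kappa>1$, $\chi\sim\gamma\log(1/\varepsilon)$ if $\kappa=1$, and $\chi\asymp\varepsilon^{\kappa}$ if $\kappa<1$. For a channel with one exponential self-loop, we compute $\chi$ exactly and find the exponential threshold for the number of paths needed to recover the expected credit by averaging.

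## 1 Introduction

Attribution requires a view on how long advertising lasts. Suppose a customer clicks a search ad in January, keeps searching through the spring, and subscribes in June. The January click has almost no direct effect on the subscription. It may still deserve credit, because it prompted the searches that followed.

The total removal effect of Tao et al. (2023) measures this credit on the customer's own path, by passing the score of a conversion backward through the observed touchpoints. Credit can travel far when the Granger causality graph has feedback, such as the self-loop of branded search clicks that those authors found in their data.

Averaged over customers, the score follows the impulse response of the model, which renewal theory describes. The purpose of the method, however, is to score individual paths. We therefore ask whether the score on a typical path fades at the same rate as its average. Under the assumptions of Section 2, it fades strictly faster whenever feedback alone sets the average rate, and the ratio of the two rates can be arbitrarily large.

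### 1.1 Related Literature

**Removal effects.** Xu et al. (2014) used mutually exciting point processes for attribution. Tao et al. (2023) defined the path-level total removal effect by thinning and bounded its estimation error on a fixed path. Noorbakhsh and Gomez-Rodriguez (2022) also construct counterfactual paths by thinning. The ratios that enter the score are the parent probabilities of stochastic declustering (Zhuang et al., 2002). We know of no earlier result on the almost sure decay rate of the score, or of the corresponding ancestry probabilities.

**Nearly critical Hawkes processes.** Jaisson and Rosenbaum (2015) obtained a square-root diffusion limit for the intensity. Kanazawa and Sornette (2020) derived, for one event type, a power law for the intensity whose exponent depends on the baseline. For one type, our $\kappa$ is the parameter of that power law, and $\kappa\ge1$ is Feller's condition for that diffusion. Our Lemma 3 is a multitype Laplace transform version of the power law, with a uniform error bound. These works concern the intensity and do not study the flow of credit along a path.

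**Random media.** Gaps between almost sure and mean growth rates are familiar for directed polymers. We borrow from that subject the martingale decomposition of a log partition function (Carmona and Hu, 2002; Comets et al., 2003). Continuously varying exponents also occur for products of independent random matrices (Derrida and Hilhorst, 1983; Genovese et al., 2017). Those results do not apply here, since our environment is dependent and itself approaches criticality.

### 1.2 Our Approach

We weight each credited event by its remaining reproductive value, as in the martingale of Nerman (1981). The logarithm of the weighted total has a drift that measures the gap between the two rates, and this drift is comparable to the reciprocal of the intensity. The gap is therefore created in the quiet stretches of a path. We estimate how often these occur, and we show that in busy stretches the credit settles into fixed proportions across types.

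### 1.3 Our Contributions

All results assume the stationary model with exponential-type kernels.

First, we prove that the path-level rate exists on every graph, reduce it to the rates of edges and feedback classes, and show that each class has a strict gap (Theorem 1).

Second, we determine the order of the rate of a nearly critical class, with the exact constant when $\kappa\ge1$ (Theorem 2). This is our main result.

Third, we solve the case of one exponential self-loop (Theorem 3). It follows that expected scores and path-level scores can rank two channels in opposite orders at long lags.

Section 2 gives the model, Section 3 the general theorems, and Section 4 the solvable case. Section 5 concludes. The proofs are in the Supplementary Materials.

## 2 Graphical Point Process Model

### 2.1 Intensities and Graph

There are $p$ event types, and type $1$ is conversion. A path is $D=\{(t_i,e_i)\}$, indexed in time order. The counting process $N_e$ of type $e$ has conditional intensity

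$$
\lambda_e(t)=\mu_e+\sum_{t_i<t}h_{e_ie}(t-t_i),\qquad h_{ke}=\alpha_{ke}\psi_{ke}. \tag{1}
$$

Here $\mu_e,\alpha_{ke}\ge0$, and $\psi_{ke}$ is a probability density on $(0,\infty)$. The Granger causality graph has an edge $k\to e$ when $\alpha_{ke}>0$. We write $f\asymp g$ when $f/g$ lies between two positive constants, and $f\sim g$ when $f/g\to1$.

**Assumption 1** (Stationarity). Firm-initiated types have no incoming edges, so they are Poisson processes. The matrix $(\alpha_{ke})$ has spectral radius below one. The process is the stationary finite-rate solution of (1) on $\mathbb R$, and every type occurs at a positive rate.

**Assumption 2** (Exponential-type kernels). Each edge $k\to e$ has a rate $\beta_{ke}>0$ such that $\psi_{ke}(t)\asymp e^{-\beta_{ke}t}$ for $t>0$.

Assumption 2 allows edge-specific exponential kernels, their finite mixtures, and kernels with no finite-dimensional Markov representation. It excludes the box and half-Gaussian kernels.

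A *route* is a directed walk with at least one edge. A *feedback class* is a strongly connected component of the graph that contains an edge, possibly a self-loop.

### 2.2 Total Removal Effect

Remove event $j$. The thinning procedure of Tao et al. (2023) visits the later events in order. It deletes each one with probability equal to the share of its intensity that comes from events already deleted. Since (1) is linear, the deletion probabilities $Z_i$, given the path, satisfy

$$
Z_j=1,\qquad Z_i=\frac{u_{e_i}(t_i)}{\lambda_{e_i}(t_i)}\quad(i>j),\qquad u_e(t)=\sum_{t_j\le t_i<t}Z_i\,h_{e_ie}(t-t_i). \tag{2}
$$

We call this the *credit flow* of $j$, and write $Z_i^j$ and $u_e^j$ when needed. If $i$ is a conversion, then $Z_i^j$ is the total removal effect $\mathrm{att}^{(\mathrm{total})}_{t_i}(\{(t_j,e_j)\}\mid D)$. Thus $u_1^j(t)$ is the rate at which $j$ earns credit at time $t$, given the history.

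Expanding (2) writes $u_e^j(t)$ as a sum over chains of events starting at $j$. A chain has one kernel factor for each step and one factor $1/\lambda_{e_i}(t_i)$ for each event after $j$. Let $j$ be the first type-$k$ event after time $0$. Replacing each $dN_e$ by its compensator, starting from the last event, gives

$$
\mathbb E\,u_e^j(t_j+t)=U_{ke}(t),\qquad U=\sum_{n\ge1}h^{*n}, \tag{3}
$$

where $*$ is matrix convolution. So $U_{k1}(t)$ is the expected credit per unit of time at lag $t$.

## 3 Asymptotic Properties

### 3.1 Decay Rates

For a feedback class $K$, let $\beta_K$ be the smallest rate of an edge inside $K$, and put

$$\hat h(z)=\Big(\int_0^\infty e^{zt}h_{ke}(t)\,dt\Big)_{k,e\in K}.$$

On $[0,\beta_K)$, the spectral radius of $\hat h$ increases continuously from a value below one to infinity. Let $\gamma_K$ be the point at which it equals one.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

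*(i) Each feedback class $K$ has a constant $\chi_K$, with*

$$\gamma_K<\chi_K\le\beta_K,$$

*such that almost surely $t^{-1}\log u_e^j(t)\to-\chi_K$ for every $e\in K$ and every event $j$ with $t_j>0$ and $e_j\in K$.*

*(ii) Suppose there is a route from type $k$ to conversion. Let $\beta_*$ be the smallest rate of an edge on such a route, and set*

$$\gamma_*=\min\{\beta_*,\min_K\gamma_K\},\qquad \chi_*=\min\{\beta_*,\min_K\chi_K\},$$

*where $K$ ranges over the feedback classes met by these routes. Then $t^{-1}\log U_{k1}(t)\to-\gamma_*$. Almost surely, for every type-$k$ event $j$ with $t_j>0$,*

$$\frac1{t_i-t_j}\log \mathrm{att}^{(\mathrm{total})}_{t_i}(\{(t_j,e_j)\}\mid D)\longrightarrow-\chi_*$$

*as $i\to\infty$ along the conversions. In particular, $\chi_*>\gamma_*$ if and only if $\gamma_*<\beta_*$.*

### 3.2 Strong Feedback

Fix a class $K$. For $k,e\in K$ let $h_{ke}=(1-\varepsilon)h^\circ_{ke}$, where the matrix $\int h^\circ$ has spectral radius one. Keep all other kernels and all baselines fixed.

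Let $\pi$ and $v$ be positive left and right Perron vectors of $\int h^\circ$, with $\sum_e\pi_e=\pi\cdot v=1$. The inflow into type $e\in K$ is

$$B_e(t)=\mu_e+\sum_{t_i<t,\ e_i\notin K}h_{e_ie}(t-t_i).$$

Its mean $b_e$ does not depend on $\varepsilon$. Define

$$
m=\sum_{k,e\in K}\pi_kv_e\int_0^\infty t\,h^\circ_{ke}(t)\,dt,\qquad
\kappa=\frac{2m\sum_{e\in K}b_ev_e}{\sum_{e\in K}\pi_ev_e^2}>0. \tag{4}
$$

For a single type, $\kappa=2bm$ is twice the expected number of outside arrivals during one mean delay.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold for each $\varepsilon\in(0,1)$. As $\varepsilon\to0$, we have $\gamma_K\sim\varepsilon/m$, and:*

*(i) if $\kappa>1$, then $\chi_K\sim\dfrac{\kappa}{\kappa-1}\,\gamma_K$;*

*(ii) if $\kappa=1$, then $\chi_K\sim\gamma_K\log(1/\varepsilon)$;*

*(iii) if $\kappa<1$, then $\chi_K\asymp\varepsilon^\kappa$.*

The rates of the edges and of the other classes stay bounded away from zero. So if a route from $k$ to conversion meets $K$, then $\gamma_*=\gamma_K$ and $\chi_*=\chi_K$ for small $\varepsilon$.

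### 3.3 Remark on the Two Rates

The mean rate depends only on the kernels. The path-level rate also depends on the baselines and on the volume of advertising, through $b$. With heavy traffic, the two rates have the same order, and their limiting ratio depends on the graph and kernels only through $\kappa$. With light traffic, the decay time on a path has order $\varepsilon^{-\kappa}$, a vanishing fraction of the decay time $\varepsilon^{-1}$ of the mean.

Informally, an event that ends a lull is attributed largely to the inflow, so each lull erases a share of the old credit. Lulls occupy a fraction of time of order $\varepsilon^\kappa$. They become the main source of decay when $\kappa<1$.

## 4 A Self-Exciting Channel

Let type $k$ have baseline $\mu>0$, and let its only incoming edge be a self-loop with $h_{kk}(t)=\alpha\beta e^{-\beta t}$, where $0<\alpha<1$. Its only other outgoing edge leads to conversion and has the same kernel shape. Conversion has no outgoing edges.

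Write $\chi=\chi_{\{k\}}$, $\varepsilon=1-\alpha$, $\gamma=\beta\varepsilon$ and $\kappa=2\mu/\beta$. Define

$$
\varphi(x)=\frac{1-(1+x)e^{-x}}{x^2},\qquad
L(x)=\exp\Big\{-\frac\kappa2\int_0^x\frac{y\,dy}{y-1+e^{-\alpha y}}\Big\}.
$$

**Theorem 3.** *Under Assumptions 1 and 2, this channel has the following properties.*

*(i) The path-level rate is*

$$
\chi=\beta-\mathbb E\Big[\lambda_k\log\Big(1+\frac{\alpha\beta}{\lambda_k}\Big)\Big]
=\gamma+\alpha^2\beta\int_0^\infty\varphi(\alpha x)L(x)\,dx .
$$

*It decreases strictly from $\beta$ to $\gamma$ as $\mu$ increases from $0$ to $\infty$.*

*(ii) If $\mu$ and $\beta$ are fixed, $\kappa<1$, and $\varepsilon\to0$, then*

$$
\chi\sim\beta(2\varepsilon)^\kappa\int_0^\infty\frac{\varphi(x)}{x^\kappa}\exp\Big\{-\frac\kappa2\int_0^x\Big(\frac{y}{y-1+e^{-y}}-\frac2y\Big)dy\Big\}dx .
$$

*(iii) Let $j$ be the first type-$k$ event after time $0$. Let $\bar M_{n,t}$ be the average of $u_1^j(t_j+t)/U_{k1}(t)$ over $n$ independent paths. Let $\lambda'$ be the stationary intensity of the channel with baseline $\mu+\alpha\beta$, and put*

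$$\eta=\mathbb E\Big[\lambda'\log\frac{\lambda'}{\lambda'-\alpha\beta}\Big]-\alpha\beta>0.$$

*For each $\delta>0$, as $t\to\infty$, $\bar M_{n,t}$ tends in probability to $1$ if $n\ge e^{(\eta+\delta)t}$, and to $0$ if $n\le e^{(\eta-\delta)t}$. For fixed $\mu$ and $\beta$, $\eta\sim\gamma/(\kappa+1)$ as $\varepsilon\to0$.*

Part (i) yields a reversal of rankings. Take two such channels with the same $\beta$, and give the one with the larger $\alpha$ a sufficiently small baseline. At long lags, a touchpoint of that channel has exponentially more expected credit than a touchpoint of the other. Yet on almost every path it receives exponentially less.

For a sense of scale, take $\beta=0.1$ and $\mu=0.02$ per day, values used in the simulation of Tao et al. (2023), and add a self-loop with $\alpha=0.9$. Then $\gamma=0.01$. Jensen's inequality in (i) gives $\chi\ge0.1-0.2\log1.45$. The asymptotic half-life of credit is about 69 days in expectation and under 27 days on almost every path.

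## 5 Conclusion

In the stationary model with exponential-type kernels, the impulse response overstates how long feedback preserves credit on a typical path. Near criticality the discrepancy is a constant factor when $\kappa>1$ and is unbounded when $\kappa\le1$. For $\kappa<1$ we have obtained the leading constant only for one exponential self-loop. Other kernel tails, adaptive advertising and estimated parameters are not covered here.

## Supplementary Materials

### A. Preliminaries

We use the cluster representation of Hawkes and Oakes (1974). Roots of type $e$ arrive as a Poisson process of rate $\mu_e$. Each type-$k$ event independently has a Poisson process of type-$e$ children with intensity $h_{ke}$. Under our assumptions, cluster sizes have finite second moments, the process is mixing, $\mathbb E\lambda_e^2<\infty$, and $\lambda_e>0$ at all times.

We also use Kingman's (1973) theorem. If an integrable subadditive array $X_{s,t}$, indexed by integers $s<t$, is stationary under an ergodic shift and $\mathbb EX_{0,n}\ge-Cn$, then $X_{0,n}/n$ converges almost surely to a finite constant.

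The letters $c$ and $C$ denote positive constants that may change. Let $\bar\beta$ be the largest edge rate. By Assumption 2, for $s\le t$,

$$
\lambda_e(t)\ge ce^{-\bar\beta(t-s)}\lambda_e(s),\qquad u_e(t)\ge ce^{-\bar\beta(t-s)}u_e(s). \tag{5}
$$

The sum below has mean $O(t)$. By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$
\sum_{0<t_i\le t}\big(\lambda_{e_i}(t_i)+\lambda_{e_i}(t_i)^{-1}\big)=O(t^3). \tag{6}
$$

Suppose $e'=e$ or there is a route from $e'$ to $e$, and fix $\delta\in(0,1)$. By the ergodic theorem, for large $t$ the interval $((1-\delta)t,t)$ contains events with the successive types of that route. Keep only this chain in (2), and use (5) and (6). Almost surely, for all large $t$,

$$
u_e(t)\ge e^{-2\bar\beta\delta t}\,u_{e'}((1-\delta)t). \tag{7}
$$

### B. Proof of Theorem 1

Fix a class $K$ and write $\gamma=\gamma_K$. A chain between two types in $K$ stays in $K$. Until Step 3, we therefore restrict all vectors, matrices and sums to $K$. Let $v>0$ satisfy $\hat h(\gamma)v=v$, and define

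$$
H_k(t)=\sum_ev_e\int_0^\infty e^{\gamma y}h_{ke}(t+y)\,dy,\qquad Y(t)=\sum_{t_i\le t}Z_iH_{e_i}(t-t_i),
$$

with $Z_i=0$ before the flow starts. Like $u_e$, the function $Y$ satisfies (5).

Besides flows of actual events, we use the *reference flow* started at time $s$. It places one fictitious event of each type at $s$, with credit $1$, and applies (2) to the later events without changing $\lambda$. Denote its $Y$ by $Y^{[s]}$.

**Lemma 1.** *After its starting time, each of these flows has the following properties.*

*(a) $\sum_eu_e(t)\asymp Y(t-)$.*

*(b) $dY=-\gamma Y\,dt+\sum_ev_e\,d\Xi_e$, where $d\Xi_e=(u_e/\lambda_e)(dN_e-\lambda_e\,dt)$.*

*(c) For $t>s$, the part $f_e(t)$ of $u_e(t)$ due to events up to time $s$ satisfies $f_e(t)\le CY(s)\sum_kh_{ke}(t-s)$. For $t\ge s$, these events contribute $\int_t^\infty e^{\gamma(y-t)}f(y)\cdot v\,dy$ to $Y(t)$.*

*Proof.* Assumption 2 gives $H_k\asymp\sum_eh_{ke}$, which proves (a).

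Next, $H_k(0)=v_k$ and $H_k'=-\gamma H_k-\sum_eh_{ke}v_e$ almost everywhere. So $Y$ has derivative $-\gamma Y-u\cdot v$ between events, and jumps by $v_eu_e/\lambda_e$ at a type-$e$ event. This proves (b).

Part (c) follows from $h_{ke}(x+y)\le CH_k(x)h_{ke}(y)$ and the definition of $H$. ∎

**Step 1: existence of $\chi_K$.** The recursion (2) is linear with nonnegative coefficients, so Lemma 1(c) gives

$$Y(t)\le CY(s)Y^{[s]}(t). \tag{8}$$

Hence $\log(CY^{[s]}(t))$ is subadditive. The fictitious events give $Y^{[s]}(t)\ge ce^{-\beta_K(t-s)}$. By Lemma 1(b), $e^{\gamma t}Y^{[s]}(t)$ is a positive local martingale, so $\mathbb EY^{[s]}(t)\le C$.

Kingman's theorem now gives a constant $\chi=\chi_K\le\beta_K$ such that $t^{-1}\log Y^{[s]}(t)\to-\chi$ almost surely for every integer $s$. We pass from integer to real $t$ by (5).

Consider the flow of an actual event. The kernels are strictly positive on edges, so by some integer time $s$ every type in $K$ has an event with positive credit. Then $f_e(t)\ge c'\sum_kh_{ke}(t-s)$ for a path-dependent $c'>0$, and hence $Y(t)\ge c'Y^{[s]}(t)$. With (8), this gives $t^{-1}\log Y(t)\to-\chi$. Lemma 1(a) gives the same limit for $\max_eu_e$, and (7), with $\delta\to0$, gives it for every $u_e$.

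**Step 2: the gap.** Use the reference flow started at $0$. Put $q_e=u_e/Y(t-)$, $\xi_e=v_eq_e/\lambda_e$ and $F(x)=x-\log(1+x)$. Lemma 1(b) gives

$$
d\log Y=-(\gamma+J)\,dt+\sum_e\log(1+\xi_e)(dN_e-\lambda_e\,dt),\qquad J=\sum_e\lambda_eF(\xi_e).
$$

By Lemma 1(a), $\sum_eq_e\asymp1$. Since $\log^2(1+x)\le x$, the martingale term has predictable variation $O(t)$, so it is $o(t)$ almost surely. Also $0\le J\le C$. Bounded convergence yields

$$\chi-\gamma=\lim_{T\to\infty}\frac1T\int_0^T\mathbb EJ(t)\,dt. \tag{9}$$

As $F(x)\asymp x^2/(1+x)$, we have $\lambda F(y/\lambda)\asymp y^2/(\lambda+y)$. All the $v_eq_e$ are bounded above, and at least one is bounded below. Therefore

$$
c\,\mathbb E\frac1{1+\sum_e\lambda_e}\le\chi-\gamma\le C\,\mathbb EW,\qquad W=\sum_e\frac1{1+\lambda_e}. \tag{10}
$$

This proves (i).

**Step 3: the mean rate.** Let $k'\in K$. By (3), the compensator in Lemma 1(b) is integrable for the flow of the first type-$k'$ event $j$ after time $0$. Hence $\mathbb EY(t_j+t)=v_{k'}e^{-\gamma t}$, and Lemma 1(a) gives $\sum_{e\in K}U_{k'e}(t)\asymp e^{-\gamma t}$.

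For $e',e\in K$, we have $U_{k'e}\ge U_{k'e'}*(h^{*n})_{e'e}$. For a suitable $n$, the last factor is bounded below on $[1,2]$. Summing over $e'$ shows that $U_{k'e}(t)\asymp e^{-\gamma t}$ for $t\ge2$.

On the full graph, $U_{k1}$ is a finite sum of convolutions. Each factor is one of these entries or the kernel of an edge between components. Every class, and every edge between components, that lies on a route from $k$ to $1$ appears in some term. A convolution of such positive functions has the smallest of their exponential rates. Since $\gamma_K<\beta_K$ for each class, the rate of $U_{k1}$ is $\gamma_*$.

**Step 4: the path-level rate.** Every type on a route from $k$ to $1$ eventually has an event $i$ with $Z_i^j>0$. Keeping only the chains through $i$ gives

$$u_e^j(t)\ge Z_i^j\,u_e^i(t)\ge Z_i^j\,h_{e_ie}(t-t_i). \tag{11}$$

Apply the first inequality and (i) to each class on a route, and the second inequality to each edge. Transport these bounds to type $1$ by (7). This gives $\liminf t^{-1}\log u_1^j(t)\ge-\chi_*$.

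For the upper bound, fix $\delta>0$ and a class $K$, and let $j_0$ be its first event after time $0$. By (i) and (6), $Z_i^{j_0}\ge e^{-(\chi_K+\delta/2)t_i}$ for all but finitely many later events $i$ in $K$. Use (11) with $j_0$ in place of $j$, and use (i) directly for the exceptions. There is then a path-dependent $C'$ such that

$$
u_e^i(t)\le C'e^{\delta t}e^{-\chi_K(t-t_i)}\qquad(e,e_i\in K,\ 0<t_i<t). \tag{12}
$$

Now split each chain contributing to $u_1^j(t)$ into maximal runs inside classes and single steps between components. There are at most $2p$ pieces. Summing over the interior of a run gives a term bounded by (12). So a piece of duration $y$ contributes at most $C'e^{\delta t}e^{-\chi_*y}$.

Each event joining two pieces contributes $1/\lambda_{e_i}(t_i)$, and (6) bounds the sum over these events. Hence

$$u_1^j(t)=O\big(t^{6p}e^{2p\delta t}e^{-\chi_*t}\big).$$

Thus $t^{-1}\log u_1^j(t)\to-\chi_*$. At conversions, $|\log\lambda_1(t_i)|=O(\log t_i)$ by (6). This proves (ii). ∎

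### C. Proof of Theorem 2

We again restrict to $K$. In this section, $\pi$ and $v$ are the normalized Perron vectors of $\hat h(\gamma)$, and

$$
m=\pi^\top\hat h'(\gamma)v,\qquad \nu=\frac1{2m}\sum_e\pi_ev_e^2,\qquad \kappa_\varepsilon=\frac{b\cdot v}{\nu}.
$$

The Perron root is simple, so these quantities and $\gamma$ are smooth in $\varepsilon$ near $0$. Thus $\gamma\sim\varepsilon/m$ and $\kappa_\varepsilon=\kappa+O(\varepsilon)$. All constants below, and those in Lemma 1 and (10), are uniform for small $\varepsilon$.

The first lemma is a uniform matrix form of the renewal estimate of Stone (1965).

**Lemma 2.** *There is $c_0\in(0,\beta_K)$ such that $U(t)=e^{-\gamma t}v\pi^\top/m+Q(t)$, with $|Q(t)|\le Ce^{-c_0t}$.*

*Proof.* If $\operatorname{Re}z\le0$ and $z\ne0$, then $|\hat h^\circ_{ke}(z)|<\hat h^\circ_{ke}(0)$ on every edge, so $I-\hat h^\circ(z)$ is invertible. Its determinant has a simple zero at $0$, because the Perron root is simple and has positive derivative. Moreover, $\hat h^\circ(z)\to0$ as $|\operatorname{Im}z|\to\infty$, uniformly on closed strips to the left of $\beta_K$. So for some $c_0$, the origin is the only zero in the strip $-1\le\operatorname{Re}z\le c_0$.

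By Rouché's theorem, for small $\varepsilon$ the only pole of $(I-\hat h)^{-1}$ in this strip is $\gamma$. Its residue is $-v\pi^\top/m$, and the inverse is uniformly bounded on the two boundary lines.

The continuous function $U-h$ has transform $\hat h^2(I-\hat h)^{-1}$. By Plancherel's theorem, this transform has uniformly bounded $L^1$ norm on those lines. Invert it along $\operatorname{Re}z=-1$ and move the contour to $\operatorname{Re}z=c_0$. The pole gives the main term. Both the remaining integral and $h$ are $O(e^{-c_0t})$. ∎

**Lemma 3.** *Fix a nonzero vector $a\ge0$. There is $x_0>0$ such that, for $0<x\le x_0$,*

$$
\log\mathbb Ee^{-x\,a\cdot\lambda(0)}=-\kappa_\varepsilon\log\Big(1+\frac{\nu\,(\pi\cdot a)\,x}{m\gamma}\Big)+O(x).
$$

*Proof.* Consider a type-$k$ event at time $-t$, together with its descendants in $K$. Let $e^{-z_k(t)}$ be the Laplace transform, at $x$, of their contribution to $a\cdot\lambda(0)$. Put $w_k=1-e^{-z_k}$ and $r=z-w\ge0$. The branching property gives $z=x\,ha+h*w$, and hence

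$$z=x\,Ua-U*r. \tag{13}$$

Define the row vector $G(t)=\pi^\top\int_0^\infty e^{\gamma y}h(t+y)\,dy$ and the scalar $\theta=(x\,Ga+G*w)/m$. Since $G_e\asymp\sum_kh_{ke}$, we have $\theta\asymp\sum_kz_k$. Since $G(0)=\pi^\top$ and $G'=-\gamma G-\pi^\top h$,

$$\theta'=-\gamma\theta-\frac{\pi\cdot r}{m},\qquad\theta(0)=\frac{x\,\pi\cdot a}{m}. \tag{14}$$

So $\theta$ decreases to $0$, $z=O(x)$, and $\pi\cdot r\asymp\theta^2$. It follows that $\int_0^\infty\theta^2=O(x)$.

For small $x_0$ and $\varepsilon$, (14) also gives $-\theta'/\theta\le c_0/4$. Thus $\theta(s)^2\le\theta(t)^2e^{c_0(t-s)/2}$ for $s\le t$, and $Q*r=O(\theta^2)$. Insert Lemma 2 into (13), and compare with the integrated form of (14). We obtain

$$
z=v\theta+x\,Qa-Q*r=v\theta+O(\omega),\qquad \omega=\theta^2+xe^{-c_0t},\qquad\int_0^\infty\omega=O(x).
$$

As $z=O(\theta)$ and $r_e=z_e^2/2+O(\theta^3)$, equation (14) becomes $\theta'=-\gamma\theta-\nu\theta^2+O(\theta\omega)$. Therefore

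$$\frac d{dt}\log(\gamma+\nu\theta)=-\nu\theta+O(\omega).$$

Integrating, and using $w=v\theta+O(\omega)$, gives

$$
\int_0^\infty b\cdot w\,dt=\kappa_\varepsilon\log\Big(1+\frac{\nu\theta(0)}\gamma\Big)+O(x),\qquad\int_0^\infty|w|^2dt=O(x). \tag{15}
$$

It remains to average over the inflow. Condition on all events of the types outside $K$ that have a route into $K$. These form a cluster process that does not depend on $\varepsilon$. Given them, the roots of the clusters within $K$ are Poisson with intensity $B$. Hence

$$\mathbb Ee^{-x\,a\cdot\lambda(0)}=\mathbb Ee^{-S},\qquad S=x\,a\cdot B(0)+\int_0^\infty w(t)\cdot B(-t)\,dt.$$

The variable $S$ is a constant plus a sum of $g_{e_i}(-t_i)$ over the conditioning events before time $0$, where

$$g_k=\sum_{e\in K}(x\,h_{ke}a_e+h_{ke}*w_e).$$

By Young's inequality and (15), $\|g_k\|_2^2=O(x)$.

Let $S_{k,y}\ge0$ be the contribution to this sum of a cluster with a type-$k$ root at time $y$. The Poisson exponential formula gives

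$$
0\le\log\mathbb Ee^{-S}+\mathbb ES=\sum_k\mu_k\int\mathbb E\big[e^{-S_{k,y}}-1+S_{k,y}\big]dy\le\frac12\sum_k\mu_k\int\mathbb ES_{k,y}^2\,dy,
$$

where $k$ ranges over the conditioning types. By Minkowski's inequality, each last integral is at most the second moment of the cluster size times $\max_k\|g_k\|_2^2$. So $\log\mathbb Ee^{-S}=-\mathbb ES+O(x)$, and (15) finishes the proof. ∎

**Lemma 4.** *Let $q$ and $W$ be as in Step 2 of Section B. For each $\ell\ge1$ there is $C_\ell$ such that, whenever $\gamma\ell\le1$ and $t>\ell$,*

$$\mathbb E\big[W(t)\,|q(t)-\pi/m|\big]\le Ce^{-c_0\ell}\,\mathbb EW+C_\ell\,\mathbb EW^{3/2}.$$

*Proof.* Put $s=t-\ell$, and take $f$ from Lemma 1(c). In row vector notation, $u=f+u*h+d\Xi*h$ after time $s$, with convolutions starting at $s$. Solving this equation and the one in Lemma 1(b) gives

$$u(t)=f(t)+\int_s^tf(y)U(t-y)\,dy+\int_{(s,t)}d\Xi(y)\,U(t-y),$$

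$$Y(t-)=e^{-\gamma\ell}Y(s)+\int_{(s,t)}e^{-\gamma(t-y)}\,v\cdot d\Xi(y).$$

By Lemmas 1(c) and 2, the first two terms of $u(t)$ sum to

$$Y(s)\big(e^{-\gamma\ell}\pi/m+O(e^{-c_0\ell})\big).$$

Let $\Delta$ be the sum of the norms of the two stochastic integrals, divided by $Y(s)$. If $\Delta\le1/6$, then $Y(t-)\ge Y(s)/6$. Since $q$ is always bounded, in all cases

$$|q(t)-\pi/m|\le C\big(e^{-c_0\ell}+\min(\Delta,1)\big). \tag{16}$$

Let $\mathbb E_s$ denote expectation given the history up to $s$, and let $\lambda_*=\min_e\lambda_e(s)$. By (5) and Lemma 1(a), the predictable variation of $\Xi_e$ on $[s,t]$ has density $u_e^2/\lambda_e\le C_\ell Y^2/\lambda_*$.

Suppose $\lambda_*\ge1$. Lemma 1(b), localization and Gronwall's inequality give $\mathbb E_sY(y)^2\le C_\ell Y(s)^2$ for $y\in[s,t]$. Hence $\mathbb E_s\Delta^2\le C_\ell/\lambda_*$. If instead $\lambda_*<1$, then $W(s)\ge1/2$. In both cases,

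$$\mathbb E_s\min(\Delta,1)\le C_\ell W(s)^{1/2}.$$

Multiply (16) by $W(t)$. In the second term, use $W(t)\le C_\ell W(s)$, which follows from (5). Taking expectations and using stationarity proves the lemma. ∎

**Completion of the proof.** For $\sigma>0$,

$$\mathbb E(1+a\cdot\lambda)^{-\sigma}=\frac1{\Gamma(\sigma)}\int_0^\infty x^{\sigma-1}e^{-x}\,\mathbb Ee^{-x\,a\cdot\lambda}\,dx.$$

Apply Lemma 3 on $(0,x_0]$. Replacing $\kappa_\varepsilon$ by $\kappa$ costs a factor $1+o(1)$, because $\varepsilon\log(1/\gamma)\to0$. By monotonicity of the Laplace transform, the range $x>x_0$ contributes $O(\gamma^\kappa)$.

If $\kappa<1$, we obtain $\mathbb E(1+a\cdot\lambda)^{-1}\asymp\gamma^\kappa$ for every fixed nonzero $a\ge0$. Both sides of (10) then have this order, which proves (iii).

Now let $\kappa\ge1$. Put $\Phi=\gamma/(\kappa-1)$ if $\kappa>1$, and $\Phi=\gamma\log(1/\gamma)$ if $\kappa=1$. Then

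$$\int_0^{x_0}x^{1/2}(1+x/\gamma)^{-\kappa}dx=O\big(\gamma^{\min(\kappa,5/4)}\big)=o(\Phi).$$

This bounds the moment with $\sigma=3/2$. It also shows that the factor $e^{O(x)}$ is negligible when $\sigma=1$. Hence

$$
\mathbb E\frac1{1+\lambda_e}\sim\frac{m\Phi}{\nu\pi_e},\qquad\mathbb EW^{3/2}=o(\Phi). \tag{17}
$$

For bounded $y\ge0$, we have $\lambda F(y/\lambda)=y^2/(2(1+\lambda))+O((1+\lambda)^{-2})$. So (9) and Lemma 4 give

$$
\chi-\gamma=\sum_e\frac{v_e^2\pi_e^2}{2m^2}\,\mathbb E\frac1{1+\lambda_e}+O\big(e^{-c_0\ell}\,\mathbb EW+C_\ell\,\mathbb EW^{3/2}\big).
$$

By (17) and the definition of $\nu$, the sum is asymptotic to $\Phi$. Divide by $\Phi$, let $\varepsilon\to0$, and then let $\ell\to\infty$. We get $\chi-\gamma\sim\Phi$, which proves (i) and (ii). ∎

### D. Proof of Theorem 3

**(i)** Write $\lambda=\lambda_k$ and take $v=1$. Then $H_k(t)=e^{-\beta t}$, so $q=\alpha\beta$ and $J=\alpha\beta-\lambda\log(1+\alpha\beta/\lambda)$. The first formula follows from (9).

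Next, $d\lambda=-\beta(\lambda-\mu)\,dt+\alpha\beta\,dN_k$. Stationarity of $e^{-x\lambda/\beta}$ gives

$$\mathbb E\big[\{\lambda(x-1+e^{-\alpha x})-\mu x\}\,e^{-x\lambda/\beta}\big]=0.$$

This is a differential equation for the Laplace transform, with solution $\mathbb Ee^{-x\lambda/\beta}=L(x)$. The second formula then follows from

$$J=\int_0^{\alpha\beta}\frac{y\,dy}{\lambda+y}=\alpha^2\beta\int_0^\infty\varphi(\alpha x)e^{-x\lambda/\beta}dx.$$

For each $x>0$, $L(x)$ decreases strictly from $1$ to $0$ as $\mu$ increases. Since $\varphi>0$ and $\int_0^\infty\varphi=1$, the last claim follows.

**(ii)** Write

$$
L(x)=\Big(1+\frac x{2\varepsilon}\Big)^{-\kappa}\exp\Big\{-\frac\kappa2\int_0^xg_\varepsilon\Big\},\qquad g_\varepsilon(y)=\frac y{y-1+e^{-\alpha y}}-\frac1{\varepsilon+y/2}. \tag{18}
$$

The quantity $y-1+e^{-\alpha y}$ is at most $\varepsilon y+y^2/2$. For bounded $y$ and $\varepsilon\le1/2$, it is at least $cy(\varepsilon+y)$, and it differs from its upper bound by $O(\varepsilon y^2+y^3)$. So $g_\varepsilon$ is nonnegative, is uniformly bounded on bounded intervals, and converges pointwise to $g_0$.

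In particular, $L(x)\le(2\varepsilon/x)^\kappa$. Also $\varphi(\alpha x)\le C(1+x)^{-2}$ and $\gamma=o(\varepsilon^\kappa)$. Dominated convergence in (i) proves (ii).

**(iii)** Here $u_1^j$ is a constant multiple of $u_k^j$. The latter decays at rate $\beta$ and is multiplied by $1+\alpha\beta/\lambda(t_i)$ at each later type-$k$ event. Since $U_{kk}(t)=\alpha\beta e^{-\gamma t}$,

$$
M_t:=\frac{u_1^j(t_j+t)}{U_{k1}(t)}=e^{-\alpha\beta t}\prod_{t_j<t_i<t_j+t,\ e_i=k}\frac{\lambda(t_i)+\alpha\beta}{\lambda(t_i)} .
$$

This is the likelihood ratio of the law $\mathbb P'$ under which the baseline rises to $\mu+\alpha\beta$ at time $t_j$.

By sharing all clusters rooted after $t_j$, we can couple the channel under $\mathbb P'$ with its stationary version. The two eventually have the same events, and their intensities then differ by an exponentially small amount. The ergodic theorem gives $t^{-1}\log M_t\to\eta$, $\mathbb P'$-almost surely. We have $\eta>0$ because $-\log(1-y)>y$ on $(0,1)$.

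We finish with the truncation argument used for importance sampling by Chatterjee and Diaconis (2018). Put $A_\pm=e^{(\eta\pm\delta/2)t}$. The limit just proved implies

$$\mathbb E[M_t;\,M_t>A_+]\to0,\qquad\mathbb E[M_t;\,M_t\le A_-]\to0.$$

If $n\ge e^{(\eta+\delta)t}$, discard the terms above $A_+$. This changes the average by $o(1)$ in mean and leaves variance at most $A_+/n\to0$. So the average tends to $1$.

If $n\le e^{(\eta-\delta)t}$, some term exceeds $A_-$ with probability at most $n/A_-\to0$. The other terms contribute $o(1)$ in mean. So the average tends to $0$.

Finally, $\lambda'\ge\mu+\alpha\beta$, so

$$\eta=\tfrac12(\alpha\beta)^2\,\mathbb E(1/\lambda')+O\big(\mathbb E(1/\lambda')^2\big).$$

The Laplace transform of $\lambda'/\beta$ is (18) with $\kappa+2\alpha$ in place of $\kappa$. Substituting $x=2\varepsilon y$ and using dominated convergence gives

$$\mathbb E(1/\lambda')\sim\frac{2\varepsilon}{\beta(\kappa+1)},\qquad \mathbb E(1/\lambda')^2=O(\varepsilon^2).$$

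Thus $\eta\sim\gamma/(\kappa+1)$. ∎

## References

Carmona, P. and Hu, Y. (2002). On the partition function of a directed polymer in a Gaussian random environment. *Probability Theory and Related Fields* 124, 431–457.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability* 28, 1099–1135.

Comets, F., Shiga, T. and Yoshida, N. (2003). Directed polymers in a random environment: path localization and strong disorder. *Bernoulli* 9, 705–723.

Derrida, B. and Hilhorst, H. J. (1983). Singular behaviour of certain infinite products of random 2×2 matrices. *Journal of Physics A* 16, 2641–2654.

Genovese, G., Giacomin, G. and Greenblatt, R. L. (2017). Singular behavior of the leading Lyapunov exponent of a product of random 2×2 matrices. *Communications in Mathematical Physics* 351, 923–958.

Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *Journal of Applied Probability* 11, 493–503.

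Jaisson, T. and Rosenbaum, M. (2015). Limit theorems for nearly unstable Hawkes processes. *Annals of Applied Probability* 25, 600–631.

Kanazawa, K. and Sornette, D. (2020). Nonuniversal power law distribution of intensities of the self-excited Hawkes process: a field-theoretical approach. *Physical Review Letters* 125, 138301.

Kingman, J. F. C. (1973). Subadditive ergodic theory. *Annals of Probability* 1, 883–909.

Nerman, O. (1981). On the convergence of supercritical general (C-M-J) branching processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 57, 365–395.

Noorbakhsh, K. and Gomez-Rodriguez, M. (2022). Counterfactual temporal point processes. *Advances in Neural Information Processing Systems* 35. arXiv:2111.07603.

Stone, C. (1965). On moment generating functions and renewal theory. *Annals of Mathematical Statistics* 36, 1298–1301.

Tao, J., Chen, Q., Snyder, J. W., Jr., Kumar, A. S., Meisami, A. and Xue, L. (2023). A graphical point process framework for understanding removal effects in multi-touch attribution. arXiv:2302.06075.

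Xu, L., Duan, J. A. and Whinston, A. (2014). Path to purchase: a mutually exciting point process model for online advertising and conversion. *Management Science* 60, 1392–1412.

Zhuang, J., Ogata, Y. and Vere-Jones, D. (2002). Stochastic declustering of space-time earthquake occurrences. *Journal of the American Statistical Association* 97, 369–380.
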